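# Exact restricted Boltzmann machine representations of generic matrix product states are exponentially large

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Cheng, Xie, Wang and Xiang gave conditions under which a matrix product state (MPS) can be rewritten as a restricted Boltzmann machine (RBM). We prove that this rewriting is typically exponentially expensive. Our bounds concern exact representations and their limits at a fixed number of hidden units. They allow dense connections and complex weights of any size, and they need no complexity assumption. For large $n$, almost every site-dependent MPS of bond dimension two on $n$ qubits requires at least $2^{n/19}$ hidden units. As the bond dimension grows, the constant $1/19$ improves towards $1$, the largest possible value. Every normal translation-invariant MPS other than a product state, including the AKLT and cluster states, requires exponentially many hidden units in almost every site-dependent local basis. Finally, every open qubit MPS of bond dimension two has a local basis in which $O(n^2)$ units suffice in the limit, whereas some MPS of bond dimension eight require $2^{n/8}$ units in every local basis. We make no claim about approximation at a fixed accuracy.

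## I. Introduction

Neural networks and tensor networks are two widely used ways to compress a many-body wave function. Their simplest members are the restricted Boltzmann machine [1],

$$
\Psi_{\rm RBM}(v)=\prod_{i=1}^{n}e^{a_iv_i}\prod_{j=1}^{n_h}\Big(1+e^{b_j+\sum_iv_iW_{ij}}\Big),\tag{1}
$$

and the matrix product state [2],

$$
\Psi_{\rm MPS}(v)={\rm Tr}\prod_{i=1}^nA^{(i)}[v_i].\tag{2}
$$

The cost of the first is set by the number $n_h$ of hidden units. The cost of the second is set by the bond dimension $D$, the size of the matrices.

Chen *et al.* [3] gave translations in both directions. From an RBM they build an MPS whose bond dimensions are read off the connection graph. From an MPS they derive equations for the parameters of an RBM with a prescribed architecture. When these equations have no solution, they propose adding hidden units or connections, or giving the hidden units more states. This succeeds eventually, since exponentially large RBMs are universal approximators [4]. Can it succeed much sooner when $D$ is small?

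The elementary lower bounds do not answer this question. Entanglement gives only $n_h\ge\log_2D$, and parameter counting gives only $n_h=\Omega(D^2)$. Reference [3] rules out short-range RBMs for the Affleck-Kennedy-Lieb-Tasaki (AKLT) state. With long-range connections, however, that state needs only $O(n^2)$ hidden units in the $S^z$ basis and $2n$ in another basis [5,6]. For generic MPS, even the short-range question was recorded as open in Ref. [7].

The two closest stronger bounds each carry an assumption. Martens *et al.* [8] proved an exponential bound for the inner-product distribution, for real weights of bounded size. Gao and Duan [9] ruled out efficient RBMs for a locally rotated two-dimensional cluster state, provided the polynomial hierarchy does not collapse. Recent work has studied representability through the Walsh spectrum [10,11] and through computational complexity [12].

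In this paper we prove exponential bounds without either assumption, for generic states of the smallest nontrivial bond dimension. For large $D$ they show that no exact translation from MPS to RBM can improve appreciably on the exponent of the universal construction. Unlike the bound of Ref. [8], ours apply only as the error tends to zero.

We vary the MPS and count the linearly independent higher derivatives of $\log\Psi$. A hidden unit supplies few of them, while noncommuting matrices supply many. Counting derivatives to rule out decompositions goes back to Hilbert and Ostrowski [13], and it underlies the partial derivative method of Nisan and Wigderson [14]. Our use of small matrices that read a variable several times follows the theory of bounded-width branching programs [15].

Section II bounds the derivatives of an RBM, and Sec. III applies the bound to a simple family of states. Section IV treats generic MPS. Section V treats translation-invariant MPS in random local bases. Section VI gives implications for the choice of basis and for deep machines, and Sec. VII discusses what remains open. Appendix A proves an auxiliary fact about normal MPS.

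## II. Derivatives of RBM functions

### A. The number of hidden units of a state

We allow a slightly larger class than Eq. (1). Visible units take $d$ values, with $d=2$ except in Sec. V. Hidden units take $p$ values, where $p\ge2$ is fixed throughout. An RBM is then

$$
\Psi(v)=e^{u_0(v)}\prod_{j=1}^{n_h}\sum_{h=1}^{p}e^{u_{jh}(v)},\tag{3}
$$

where every $u$ is a sum of arbitrary complex single-site functions. For $d=p=2$ this is Eq. (1) times a constant.

Let $\mathcal R(n_h)$ be the closure of the set of vectors (3). Define $N_h(\Psi)$ as the least $n_h\ge1$ with $\Psi\in\mathcal R(n_h)$. Machines with fewer hidden units have fidelity with $\Psi$ bounded away from one, whatever their weights. We use three elementary facts.

**(F1)** The amplitudes (3) are polynomials in the exponentiated parameters. Hence $\mathcal R(n_h)$ is an algebraic variety defined over $\mathbb Q$, as in Ref. [16]. It is also a cone. Suppose a state depends polynomially on some parameters. Then it lies in $\mathcal R(n_h)$ either for all parameter values or only on a proper algebraic subset. Such a subset has measure zero among complex, real or positive parameters.

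**(F2)** Replace each $v_i$ by a constant or by a function of one of some new bits. Several sites may read the same bit. This substitution turns Eq. (3) into an RBM on the new bits with the same hidden units. It therefore cannot increase $N_h$.

**(F3)** In the limit, one hidden unit can multiply all amplitudes on a subcube by any constant $c$ and leave the others unchanged. Use the factor $1+(c-1)e^{-\beta\,{\rm dist}(v)}$ with $\beta\to\infty$, where dist is the Hamming distance to the subcube. In particular, $N_h\le2^n$ for every state of $n$ qubits.

### B. A bound on the span of derivatives

For $\mathcal V\subseteq\{0,1\}^m$, let $\mathcal R_{\mathcal V}(n_h)$ be the closure of the set of RBM functions restricted to $\mathcal V$. Write $\binom m{\le k}=\sum_{i\le k}\binom mi$. A *general* point of a variety means any point outside a suitable proper algebraic subset.

**Lemma 1.** *Let $\Theta$ be a smooth irreducible variety. Let $\theta\mapsto\Psi_\theta$ be an algebraic map from $\Theta$ to $\mathcal R_{\mathcal V}(n_h)$ with no vanishing amplitudes. At a general point of $\Theta$, the partial derivatives of $\log\Psi_\theta$ of order $k\ge1$, in any local coordinates, span a subspace of $\mathbb C^{\mathcal V}$ of dimension at most*

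$$
n_h\binom{k+p-1}{k}\binom m{\le k}.\tag{4}
$$

*Proof.* Suppose first that, near the point considered, $\Psi_\theta$ has the form (3) with parameters holomorphic in $\theta$. Put $s_{jh}=e^{u_{jh}}/\sum_{h'}e^{u_{jh'}}$. Then

$$
\partial\log\Psi=\partial u_0+\sum_{j,h}s_{jh}\,\partial u_{jh},\qquad
\partial s_{jh}=s_{jh}\Big(\partial u_{jh}-\sum_{h'}s_{jh'}\,\partial u_{jh'}\Big).
$$

Every derivative of every $u$ is affine in $v$. By induction, each derivative of order $k$ is a linear combination of functions of the form

$$
(\text{monomial of degree}\le k\text{ in }v)\times(\text{monomial of degree}\le k\text{ in }s_{j1},\dots,s_{j,p-1}).
$$

Each term involves a single hidden unit $j$. Counting these functions gives Eq. (4).

In general the family may consist entirely of limits of RBMs. We reduce to the first case by lifting to a resolution, as in the usual proof of Kolchin's theorem on arc spaces [17].

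Let $\mathbb T$ be the torus of exponentiated parameters, and let $F:\mathbb T\to\mathbb C^{\mathcal V}$ be the amplitude map. Embed $\mathbb T$ in a projective space, take the closure of the graph of $F$, and resolve its singularities [18]. This gives a smooth variety $X$ that contains $\mathbb T$ as a dense open subset. It also gives a proper extension $\tilde F:X\to\mathbb C^{\mathcal V}$, whose image is $\mathcal R_{\mathcal V}(n_h)$.

The variety $\{(\theta,x):\Psi_\theta=\tilde F(x)\}$ projects onto $\Theta$. By generic smoothness, near a general point $\theta_0$ there is a holomorphic map $\sigma$ into $X$ with $\tilde F\circ\sigma=\Psi$.

In a coordinate chart around $\sigma(\theta_0)$, put $\sigma_\eta=\sigma+\eta$ for a constant vector $\eta$. There are arbitrarily small $\eta$ with $\sigma_\eta(\theta_0)\in\mathbb T$. For these, the first case applies to $\tilde F\circ\sigma_\eta$ at $\theta_0$. As $\eta\to0$, its logarithmic derivatives converge to those of $\Psi$. The rank of a matrix cannot increase in a limit, so the bound persists. ∎

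## III. Hidden units required by additive states

Divide $m=\ell r$ bits into $r$ blocks $y_1,\dots,y_r$ of $\ell\ge2$ bits each, and put $q=2^\ell$. We call

$$
\psi_f(y)=f_1(y_1)+\dots+f_r(y_r)\tag{5}
$$

an *additive state*. Its parameters are the values of the functions $f_b$.

A simple calculation shows why these states are expensive. Fix a configuration $y$, and differentiate $\log\psi_f$ once with respect to each of the $r$ numbers $f_b(y_b)$. The result is nonzero at $y$ and zero elsewhere. Derivatives of order $r$ therefore span all $2^m$ dimensions. A binary hidden unit contributes at most $(r+1)\binom m{\le m/\ell}$ dimensions, which is exponentially fewer when $\ell\ge3$.

We need a version that also covers subfamilies and subsets of configurations. Let $\Sigma_b\subseteq\{0,1\}^\ell$ be nonempty, and put $\Sigma=\prod_b\Sigma_b$.

**Lemma 2.** *Let $\Theta\subseteq\bigoplus_b\mathbb C^{\Sigma_b}$ be a smooth, irreducible, locally closed subvariety. Let $\omega$ be a fixed nowhere-vanishing function on $\Sigma$, and let $\kappa\ge1$ be an integer. Suppose that $\omega\,\psi_f^{\kappa}\in\mathcal R_\Sigma(n_h)$ for all $f\in\Theta$. Then, for every $0<z<1$,*

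$$
n_h\ \ge\ \frac{1-z}{\binom{r+p-1}{r}}\;\frac{\big[1+(q-2)z\big]^{(\dim\Theta-2r)/(q-2)}}{(1+z)^{\ell r}}.\tag{6}
$$

*Proof.* Let $\mathcal V\subseteq\Sigma$ be the set of configurations whose amplitude does not vanish identically on $\Theta$. Fix a general point $f\in\Theta$ and local coordinates there, and write $\psi=\psi_f$. For $1\le k\le r$, the chain rule gives on $\mathcal V$

$$
\psi^k\,\partial_{i_1}\cdots\partial_{i_k}\log\psi
=(-1)^{k-1}(k-1)!\,(\partial_{i_1}\psi)\cdots(\partial_{i_k}\psi)+\psi\,Q.\tag{7}
$$

Here $Q$ is a linear combination of products of $k-1$ factors, each equal to $\psi$ or one of its derivatives, and $Q=0$ for $k=1$. All these factors are additive functions.

The right side of Eq. (7) is defined on all of $\Sigma$ and vanishes outside $\mathcal V$. Also $\partial\log(\omega\psi^\kappa)=\kappa\,\partial\log\psi$. By Lemma 1, the right sides therefore span a space of dimension at most (4).

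To bound this dimension from below, we construct a linear map that removes the term $\psi Q$. For each block choose a quotient map $\pi_b:\mathbb C^{\Sigma_b}\to V_b$. Its kernel is to contain both $1$ and $f_b$, and to have dimension $\min(2,|\Sigma_b|)$. Then $\dim V_b\le q-2$. Put $\pi=\bigoplus_b\pi_b$, and form the graded commutative algebra

$$
\mathcal A=\bigotimes_b(\mathbb C\oplus V_b),\qquad V_b\cdot V_b=0.
$$

Choose a point $o_b\in\Sigma_b$ in each block. The tensor product of the maps $g\mapsto(g(o_b),\pi_bg)$ sends $\mathbb C^\Sigma$ to $\mathcal A$. Let $\Lambda_k$ be its component of degree $k$.

Consider a product of $k$ single-block functions. If two of them belong to the same block, $\Lambda_k$ annihilates the product. Otherwise it returns the product of their images in the spaces $V_b$. By multilinearity,

$$
\Lambda_k(\psi_{g_1}\cdots\psi_{g_k})=\pi(g_1)\cdots\pi(g_k).
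$$

Since $\pi(f)=0$, we have $\Lambda_k(\psi Q)=0$. The images of the vectors (7) thus span all $k$-fold products of elements of $E=\pi(T_f\Theta)$, where $T_f\Theta$ is the tangent space. Note that $\dim E\ge\dim\Theta-2r$.

Choose bases of the $V_b$, order their union, and bring a basis of $E$ to echelon form. Let $\tau_b$ be the number of pivots in block $b$. Then

$$
0\le\tau_b\le q-2,\qquad\sum_b\tau_b=\dim E.
$$

Multiply $k$ of these basis vectors whose pivots lie in different blocks. The lexicographically leading monomial of the result is the product of the pivots, which is nonzero in $\mathcal A$. Different choices give different leading monomials, so the products are linearly independent.

Their number is the elementary symmetric polynomial $e_k(\tau_1,\dots,\tau_r)$. Hence

$$
e_k(\tau)\le n_h\binom{r+p-1}{r}\binom{\ell r}{\le k}\qquad(0\le k\le r),
$$

the case $k=0$ being trivial. Multiplying by $z^k$ and summing gives

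$$
\prod_b(1+\tau_bz)\le n_h\binom{r+p-1}{r}\frac{(1+z)^{\ell r}}{1-z}.
$$

Concavity of the logarithm gives $1+\tau_bz\ge[1+(q-2)z]^{\tau_b/(q-2)}$, and Eq. (6) follows. ∎

The prefactor in Eq. (6) is inverse polynomial in $r$. For the full family of additive states we have $\dim\Theta=qr$, so the exponent of the square bracket is $r$.

## IV. RBM representation of generic MPS

**Theorem 1.** *For each $D\ge2$ there is $c_D>0$ such that the following holds for all sufficiently large $n$. Almost every site-dependent MPS of bond dimension $D$ on $n$ qubits satisfies*

$$
N_h(\Psi)\ge2^{c_Dn}.
$$

*One may take $c_2=1/19$, and $c_D=1-O(\log\log D/\log D)$ as $D\to\infty$. The boundary may be open or periodic, and the matrix entries may be complex, real or positive.*

By (F1), it is enough to prove that $\mathcal R(n_h)$ can contain *all* open MPS of bond dimension $D$ only if $n_h\ge2^{c_Dn}$. Increasing $D$ only enlarges this family.

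### A. Bond dimension two

Let $H$ be an invertible matrix and $Z$ a nonzero nilpotent matrix with

$$
HZH^{-1}=-Z.\tag{8}
$$

We show that 16 sites can produce $e^{f(y)Z}$ for any function $f$ of four bits $y=(y^1,\dots,y^4)$.

Take a cyclic Gray code $I_0=\varnothing,I_1,\dots,I_{16}=\varnothing$. Thus $I_1,\dots,I_{16}$ list all subsets of $\{1,2,3,4\}$, and $I_t$ differs from $I_{t-1}$ in one element $j_t$. Put $\epsilon_t=1$ if $j_t$ is added and $\epsilon_t=-1$ if it is removed.

Give site $t$ the matrices

$$
A^{(t)}[v]=H^{\epsilon_tv}\,e^{\theta_tZ},\tag{9}
$$

and substitute $v_t=y^{j_t}$. With $\nu_t=\sum_{j\in I_t}y^j$ we have $\epsilon_tv_t=\nu_t-\nu_{t-1}$ and $\nu_0=\nu_{16}=0$. Therefore

$$
\prod_{t=1}^{16}A^{(t)}[v_t]=\prod_{t=1}^{16}H^{\nu_t}e^{\theta_tZ}H^{-\nu_t}
=\exp\Big(Z\sum_t\theta_t(-1)^{\nu_t}\Big).
$$

The functions $(-1)^{\nu_t}$ form the Fourier basis on four bits, so the sum is an arbitrary function $f(y)$. Concatenating $r$ such stretches, on separate blocks of bits, gives the product

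$$
e^{\psi_f(y)Z}.\tag{10}
$$

Now take $H={\rm diag}(1,-1)$, $Z=\begin{pmatrix}0&1\\0&0\end{pmatrix}$ and $r=\lfloor n/16\rfloor$. Freeze the remaining sites and give them identity matrices. The upper right entry of (10) is $\psi_f$.

By (F2), if $\mathcal R(n_h)$ contains all open MPS with $D=2$, then every additive state with $r$ blocks of four bits has $N_h\le n_h$. Lemma 2 with $\ell=4$ and $z=1/4$ gives

$$
n_h\ge\frac{3}{4\binom{r+p-1}{r}}\,(1.8432)^r.\tag{11}
$$

Since $(\log_21.8432)/16>0.055>1/19$, we may take $c_2=1/19$.

### B. Large bond dimension

For $D\ge3$, no bit needs to be read twice. Place the blocks of an additive state consecutively on the chain.

Consider a cut through block $b$ that leaves $s$ of its bits on the left. Every function of the left variables obtained by fixing the right ones is a combination of $\sum_{b'<b}f_{b'}$ and a function of these $s$ bits. The same holds with left and right exchanged. All Schmidt ranks are therefore at most $2^{\lfloor\ell/2\rfloor}+1$, and the state is an open MPS of that bond dimension [2].

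Take $\ell=2\lfloor\log_2(D-1)\rfloor+1$ and $r=\lfloor n/\ell\rfloor$, and freeze any remaining sites. With $z=1/\ell$,

$$
\frac{1+(2^\ell-2)z}{(1+z)^\ell}\ge\frac{2^\ell}{e\ell}.
$$

Lemma 2 then permits every $c_D<1-\log_2(e\ell)/\ell$. This completes the proof of Theorem 1. ∎

By (F3), the limiting exponent $1$ is optimal. The exceptional set in the theorem is defined over $\mathbb Q$, so every MPS with algebraically independent entries satisfies the bound.

## V. Example: AKLT, cluster and other normal states

We now fix a translation-invariant state $\Psi_n(v)={\rm Tr}\prod_iA[v_i]$ and vary only the local basis. The tensor $A$ is *normal* if, for some $L$, the products of $L$ of its matrices span the full matrix algebra $M_D$. The same then holds for all greater lengths. The case $D=1$ gives product states, which stay product states in every local basis.

**Theorem 2.** *For every normal tensor with $D\ge2$ there is $c>0$ such that the following holds for all sufficiently large $n$. If $U_1,\dots,U_n$ are independent Haar-random unitaries in $U(d)$, then with probability one*

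$$
N_h\big((U_1\otimes\dots\otimes U_n)\Psi_n\big)\ge2^{cn}.
$$

*Proof.* Let $S$ be the linear span of the matrices $A[v]$. Suppose the rotated state lies in $\mathcal R(n_h)$ with positive probability. A polynomial that vanishes on a subset of $U(d)^n$ of positive measure vanishes on all $n$-tuples of $d\times d$ matrices. By (F1), $\mathcal R(n_h)$ therefore contains every state (2) whose matrices $A^{(i)}[v]$ are arbitrary elements of $S$.

We first find a pair satisfying Eq. (8) among limits of products of such matrices. By Appendix A, some product $B$ of elements of $S$ has at least two nonzero eigenvalues. Replace $B$ by a high power and enlarge $L$. We may then assume that $B$ has $L$ factors and that $\mathbb C^D={\rm im}\,B\oplus\ker B$. Identify $BM_DB$ with $M_\rho$, where $\rho={\rm rank}\,B\ge2$.

Call a product $BX_1\cdots X_LB$ with $X_i\in S$ a *cell*. A cell occupies $3L$ sites. The cells span $M_\rho$, and the cell $K=B^3$ is invertible in $M_\rho$. Let $P_t$ be the closure of

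$$
\{Y_1\cdots Y_tK^{-t}:\ Y_1,\dots,Y_t\text{ cells}\}.
$$

This is an irreducible variety. Inserting the cell $K$ at either end, or concatenating, gives

$$
P_t\subseteq P_{t+1},\qquad KP_tK^{-1}\subseteq P_{t+1},\qquad P_s\,K^sP_tK^{-s}\subseteq P_{s+t}.
$$

Each strict inclusion raises the dimension, so the chain stabilizes at some $P=P_{t_0}$. The second relation gives $KPK^{-1}=P$, by equality of dimensions. The third then gives $P\cdot P\subseteq P$.

Thus $G=P\cap GL_\rho$ is a Zariski-closed submonoid of $GL_\rho$, and hence a group. It is connected, normalized by $K$, and dense in $P$. In particular it spans $M_\rho$, so it acts irreducibly.

A connected linear algebraic group acting faithfully and irreducibly is reductive [19]. Since $\rho\ge2$, the group $G$ is not a torus, so it has a root $\alpha$. Let $Z$ be a root vector, and let $H$ be an element of the maximal torus with $\alpha(H)=-1$. Then $Z$ is nilpotent, $e^{\theta Z}\in G$ for all $\theta$, and Eq. (8) holds.

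We can now repeat the construction of Sec. IV A. Let all sites in a stretch of $t_0$ cells read the same bit $v$. In the limit, the stretch realizes $g[v]K^{t_0}$ for any $g[0],g[1]\in G$. Use $16r$ stretches, where

$$
r=\lfloor(n-L)/(48Lt_0)\rfloor.
$$

Because $K$ normalizes $G$, we can move all its powers to the right and choose the resulting factors as in Eq. (9). Freeze the remaining sites, of which there are at least $L$, and call their product $C$. By Eq. (10), the amplitude is

$$
{\rm Tr}\big(e^{\psi_f(y)Z}K^{16rt_0}C\big).
$$

The possible products $C$ span $M_D$, so we can choose one with ${\rm Tr}(ZK^{16rt_0}C)\ne0$. The amplitude is then a polynomial in $\psi_f$ of some degree $\kappa\ge1$.

Replace $f$ by $\lambda f$, divide by $\lambda^\kappa$, and let $\lambda\to\infty$. By (F2), we obtain $N_h(\psi_f^\kappa)\le n_h$ for every $f$. Lemma 2 gives Eq. (11) again, and $r$ grows linearly with $n$. ∎

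The AKLT state and the one-dimensional cluster state, both treated in Ref. [3], are normal with $D=2$. Their small exact RBMs [3,5,6] therefore depend on a special choice of basis.

The cluster state has an RBM with $n$ hidden units of two connections each [3]. One generic layer of single-qubit gates raises its cost to $2^{\Omega(n)}$. For exact representation, this is an unconditional, one-dimensional counterpart of the loss of efficiency found by Gao and Duan [9].

## VI. Implications of the lower bounds

### A. Optimizing the local basis

One may try to avoid these bounds by adapting the basis to the state. This always works for open qubit chains of bond dimension two, but it can fail at bond dimension eight.

For $n=\ell r$ and vectors $\Omega_b,\phi_b\in\mathbb C^{q}$, where $q=2^\ell$, consider

$$
\Psi=\sum_{b=1}^r\Omega_1\otimes\dots\otimes\Omega_{b-1}\otimes\phi_b\otimes\Omega_{b+1}\otimes\dots\otimes\Omega_r.\tag{12}
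$$

The Schmidt rank between blocks is at most two. Moving a cut by one site at most doubles the rank. So this is an open MPS of bond dimension at most $2^{\lfloor\ell/2\rfloor+1}$.

**Theorem 3.** *(a) Every open MPS of bond dimension two on $n$ qubits has an orthonormal local basis in which $N_h\le\binom{n+2}2$.*

*(b) For each $\ell\ge5$ there is $c'_\ell>0$ such that, for all sufficiently large $r$, almost every state (12) satisfies*

$$
N_h\big((g_1\otimes\dots\otimes g_n)\Psi\big)\ge2^{c'_\ell n}\quad\text{for all }g_1,\dots,g_n\in GL_2(\mathbb C).
$$

*One may take $c'_5=1/8$, for which the bond dimension is eight, and $c'_\ell=1-O(\log\ell/\ell)$.*

*Proof of (a).* At each interior site, the equation $\det(\alpha A^{(i)}[0]+\beta A^{(i)}[1])=0$ has a unit-norm solution $(\alpha,\beta)$. Use it as the first row of the local unitary. In the new basis every $A^{(i)}[0]$ is a column times a row. At the two end sites this holds automatically.

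Put $v_0=v_{n+1}=0$. The amplitude now factorizes into one scalar $c_{ij}$ for each pair $i<j$ of consecutive zeros of $v$. The condition that $i$ and $j$ are consecutive zeros defines a subcube. By (F3), one hidden unit per pair suffices.

*Proof of (b).* The group $\Gamma=GL_2^n$ acts on the parameter space $\mathbb C^{2qr}$ of Eq. (12). Let $\mathcal Z$ be the algebraic set of parameters for which $\Psi\in\mathcal R(n_h)$. If $\Gamma\mathcal Z$ is not Zariski dense, then almost every state (12) avoids $\mathcal R(n_h)$ in every basis. We therefore suppose that $\Gamma Y$ is dense for some irreducible component $Y$ of $\mathcal Z$, and we bound $n_h$ from below.

Diagonal matrices only change $u_0$ in Eq. (3). So $\mathcal Z$, and hence $Y$, is invariant under the connected diagonal subgroup of $\Gamma$. That subgroup has codimension $2n$, which gives

$$
\dim Y\ge2qr-2n.
$$

Let $\Sigma_b$ be the set of block configurations $y_b$ for which $\Omega_b(y_b)$ does not vanish identically on $Y$. It is nonempty because $\Gamma Y$ is dense. Put $w=\sum_b(q-|\Sigma_b|)$. The projection of $Y$ to the $\Omega$ coordinates has dimension at most $qr-w$.

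Choose a point of $Y$ at which only these $w$ of the $\Omega$ coordinates vanish, and fix $\Omega$ at its value there. The fiber of $Y$ over this $\Omega$ has dimension at least $qr-2n+w$.

On $\Sigma=\prod_b\Sigma_b$, each state in the fiber equals $\omega\psi_f$, with

$$
\omega(y)=\prod_b\Omega_b(y_b),\qquad f_b=\phi_b/\Omega_b.
$$

Passing from $\phi$ to $f$ forgets $w$ coordinates. The resulting $f$ therefore form a constructible set of dimension at least $(q-2\ell)r$. This set contains a smooth, irreducible, locally closed variety $\Theta$ of at least that dimension. Lemma 2 gives

$$
n_h\ge\frac{1-z}{\binom{r+p-1}{r}}\left(\frac{[1+(q-2)z]^{\,1-2\ell/(q-2)}}{(1+z)^\ell}\right)^{r}.
$$

For small $z$ the base of the $r$th power exceeds one, since $q-2-2\ell>\ell$. For $\ell=5$ and $z=1/10$ it equals $4^{2/3}/1.1^5>1.56>2^{5/8}$. For $z=1/\ell$ it is $2^{\ell-O(\log\ell)}$. ∎

### B. Advantage of deep Boltzmann machines at equal entanglement

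Reference [3] compares deep and shallow machines through the entanglement they can carry. Theorem 1 exhibits an advantage that this comparison cannot detect.

Connect each visible unit $v_i$ to its own binary hidden unit $h_i$, and connect $h_i$ to $h_{i+1}$. This machine has $n$ hidden units and $2n-1$ connections. Its entanglement across every cut of the chain is at most $\ln2$. With real weights it is a two-state hidden Markov chain.

**Corollary.** *For large $n$ and almost all real weights and biases, the state of this machine has $N_h\ge2^{n/19}$. This holds in particular when the weights and biases are square roots of distinct primes.*

*Proof.* A generic complex $2\times2\times2$ tensor is a sum of two product tensors, so its summation index can serve as $h_i$. Each edge then carries a $2\times2$ matrix, generically without zero entries. Such a matrix is a constant times the Boltzmann factor of one weight and two biases [3].

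With complex parameters, the states of this machine are therefore dense, up to scale, among open MPS with $D=2$. Theorem 1 and (F1) place the exceptional exponentiated parameters in a proper algebraic subset defined over $\mathbb Q$. Exponentials of square roots of distinct primes are algebraically independent by the Lindemann-Weierstrass theorem, so they avoid this subset. ∎

## VII. Discussion and outlook

For a generic MPS, the conversion equations of Ref. [3] have no solution in any architecture of subexponential size. Dense connections, diverging weights and hidden units with any fixed number of states do not change this. At large bond dimension, the exponent of the cost approaches that of listing all amplitudes.

The argument differentiates exact identities. It shows that smaller machines have a positive approximation error, but it gives no useful estimate of that error. It is therefore compatible with efficient approximation at a fixed accuracy, as obtained for suitable states in Ref. [11]. The argument also needs a number of free parameters proportional to $n$, so it does not cover a translation-invariant MPS with the same basis on every site.

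Two quantitative questions remain. The exponent for generic MPS with $D=2$ lies between $1/19$ and $1$. The smallest bond dimension at which an open qubit MPS can be exponentially expensive in every local basis lies between three and eight.

## Appendix A: A product with two nonzero eigenvalues

Let $A$ be normal with $D\ge2$, and let $S$ be the span of its matrices. We show that some product of elements of $S$ has at least two nonzero eigenvalues, counted with multiplicity.

Suppose not. Then the exterior square of every such product is nilpotent. Levitzki's theorem states that a semigroup of nilpotent matrices can be made strictly triangular in a common basis [20]. Take $N\ge\max\{L,\binom D2\}$. Every product $X_1\cdots X_N$ with $X_i\in S$ then has zero exterior square, and hence rank at most one.

Regard this product as a matrix of polynomials in the coordinates of the $X_i$. By unique factorization, it equals $ab^{\mathsf T}$ for polynomial vectors $a$ and $b$. Its entries are linear in each $X_i$, so $a$ and $b$ depend on disjoint sets of sites.

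On a ring of $5N$ sites it follows that

$$
\Phi={\rm Tr}(X_1\cdots X_{5N})=\prod_{s\in\mathbb Z_5}b^{(s)\mathsf T}a^{(s+1)}.
$$

Each factor involves only sites within an arc of length $2N$. Normality implies that $\Phi$ has Schmidt rank $D^2$ between an arc of length $N$ and its complement. In particular, $\Phi\neq0$.

Since $\Phi$ is linear in each site, its irreducible factors partition the sites. This partition is invariant under translations, so it consists of the cosets of a subgroup of $\mathbb Z_{5N}$. No coset of a nontrivial subgroup fits in an arc of length $2N$. Hence $\Phi$ is a product of single-site factors, which contradicts $D^2>1$. ∎
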